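# Nearly Round-Optimal Predicate Detection and Polylogarithmic-Round Shortest Paths in the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is open whether a conjunctive predicate on $n$ processes with at most $m$ states each can be detected in polylogarithmic parallel time with $O(mn^2)$ work. We settle the distributed counterpart of this question up to polylogarithmic factors. Suppose that each process holds its own vector clocks and can send $B$ words to every other process in each synchronous round. We give a randomized algorithm that finds the first satisfying cut in $\tilde O(1+m/B)$ rounds with $\tilde O(mn^2)$ words of communication. For $m\ge2$ and all sufficiently large $n$, we show that $\Omega(m/(B\log mn))$ rounds are necessary.

The same method computes exact distances from $\sqrt n$ sources in a directed graph with nonnegative, polynomially bounded integer lengths. It takes polylogarithmically many rounds of the Congested Clique, with high probability. This answers a question of Censor-Hillel, Dory, Korhonen and Leitersdorf. Our bounds count communication and allow polynomial local computation, so the PRAM question remains open.

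## 1 Introduction

One run of a distributed program contains evidence about many other runs. Predicate detection uses this evidence to decide whether some reordering of concurrent events passes through a forbidden global state. The basic tractable case is a conjunction of local conditions. For $n$ processes with at most $m$ states each, Garg and Waldecker [10] solve it in $O(mn^2)$ time, which is the total size of the vector clocks.

Three parallel algorithms are known. *ParallelCut* [9] takes $O(\log mn)$ time and $O(m^3n^3\log mn)$ work. Rohan Garg [7] gives *OptDetect*, with $O(mn)$ time and $O(mn^2)$ work, and *JLSDetect*, with $(mn)^{1/2+o(1)}$ time and $\tilde O(mn^2)$ work. He asks whether polylogarithmic time and $O(mn^2)$ work can be achieved together.

We study this question in the setting where the input is produced. The clocks stay at the $n$ processes, as in the token algorithm of Garg and Chase [8], and each link carries $B$ words per round. By standard simulation [18], a PRAM algorithm with work $w$ and time $t$ takes $\tilde O(t+w/(n^2B))$ rounds. A positive answer to the question of [7] would therefore give $\tilde O(1+m/B)$ rounds. We prove this bound unconditionally and show that it is nearly optimal.

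| Algorithm | Rounds |
|---|---|
| Central checker [10] | $O(1+mn/B)$ |
| *OptDetect* [7] | $O(mn)$ |
| *ParallelCut* [9], simulated | $\tilde O(1+m^3n/B)$ |
| *JLSDetect* [7], simulated | $(mn)^{1/2+o(1)}+\tilde O(m/B)$ |
| **This paper:** *CliqueDetect* | $\tilde O(1+m/B)$ |
| **This paper:** lower bound | $\Omega(m/(B\log mn))$ |

*Table 1: Conjunctive predicate detection with $B$ words per link and round.*

The obstacle is directed reachability. On a PRAM, the algorithms with nearly linear work in [5, 13, 1] have polynomial depth. The polylogarithmic-depth algorithm of Kogan and Parter [14] costs as much as matrix multiplication on dense graphs.

Our model with $B=1$ is the Congested Clique, where the situation has been similar. Matrix multiplication gives reachability in $n^{1-2/\omega+o(1)}$ rounds and exact weighted distances in $\tilde O(n^{1/3})$ rounds [3]. The recently announced bound $\omega\le9/4$ [16] makes the first exponent $1/9$. Censor-Hillel, Dory, Korhonen and Leitersdorf [2] compute exact single-source distances in undirected graphs in $\tilde O(n^{1/6})$ rounds. They ask whether polylogarithmically many rounds suffice, and whether subpolynomially many suffice for directed graphs. We know of no earlier polylogarithmic bound, even for breadth-first search in an undirected graph.

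Our main tool is a decomposition of shortest paths. Given the distances to and from about $\sqrt n$ random landmarks, we construct polylogarithmically many *windows* for each source. Every shortest path that the landmarks do not already account for splits into logarithmically many pieces, each inside a window. Within a window, each vertex interacts with only $\tilde O(\sqrt n)$ processes. A window can therefore be covered by subgraphs that fit in the memory of one process.

We prove the following three theorems in the model of Section 2.

**Theorem 1.** For every $B\ge1$, *CliqueDetect* solves conjunctive predicate detection on $n$ processes with at most $m$ states each in $\tilde O(1+m/B)$ rounds, with high probability. Each process sends, receives and stores $\tilde O(mn)$ words.

**Theorem 2.** Consider an $n$-vertex directed graph with nonnegative integer lengths at most $n^{O(1)}$. In the Congested Clique, *CliquePaths* computes the exact distances from any $O(\sqrt n)$ sources to all vertices in $(\log n)^{O(1)}$ rounds, with high probability.

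**Theorem 3.** Let $m\ge2$ and let $n$ be at least a suitable absolute constant. Every algorithm that decides conjunctive predicate detection with error at most $1/3$ needs $\Omega(m/(B\log mn))$ rounds.

Several ingredients are borrowed. Sampling vertices for parallel path problems goes back to Ullman and Yannakakis [17], and landmark lower bounds on distances to Goldberg and Harrelson [11]. Fineman [6] uses sampling to limit the number of vertices between two others. Solving small ancestor sets completely to obtain shortcuts appears in [1, 14], and our first communication lemma uses the block distribution of [3]. The ordering procedure in Section 6 combines Cohen's random ranks [4] with Fineman's counting argument and random radii [5]. It is close in spirit to the reduction to acyclic graphs in [12]. The new ingredients are the window decomposition and its use to keep communication nearly linear.

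## 2 Our Model

As in [7], we retain only the states in which the local predicate holds. Process $P_i$ has states $(i,1),\dots,(i,m_i)$, where $m_i\le m$. The states are partially ordered by the happened-before relation $\to$. The vector clock of a state $s$ has entries $s.v[j]$, the number of retained states of $P_j$ that happened before $s$.

A *consistent cut* chooses one state from each process so that the chosen states are pairwise incomparable. The task is to find the coordinatewise least consistent cut, or to report that there is none. Initially each process knows $m$, $n$ and its own clocks. At the end every process must know the answer.

Let $n\ge2$ and $N=mn$. A *word* has $O(\log N)$ bits. In each synchronous round, every process may send $B$ words to every other process, with different messages on different links. Local computation is not charged, although ours takes polynomial time. In Theorem 2, each process represents one vertex and knows its outgoing edges.

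The notation $\tilde O$ hides powers of $\log N$. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$, for any constant $c$ chosen in advance. We write $C$ for a sufficiently large constant depending on $c$.

We describe our algorithms in *supersteps*. In a superstep, each process sends and receives $\tilde O(N)$ words with arbitrary addresses. To implement one, send each word through an independent, uniformly random intermediate process. By a Chernoff bound, each link carries $\tilde O(m)$ words w.h.p. Thus a superstep takes $\tilde O(1+m/B)$ rounds, and it suffices to use $\tilde O(1)$ supersteps.

If every process holds a vector of $\tilde O(N)$ words, all processes can learn the coordinatewise minimum in two supersteps. Each process combines a $1/n$ fraction of the coordinates and then announces its results. In particular, $\tilde O(N)$ words can be made *public*, that is, known to everyone.

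## 3 Detecting Conjunctive Predicates by Graph Search

We use a version of the state rejection graph of [9, 7]. The graph $R$ has vertices $(i,k)$ for $1\le k\le m+1$. Vertex $(i,k)$ asserts that the cut has reached position $k$ on $P_i$. There are two sorts of edges:

- an edge from $(i,k)$ to $(i,k')$ whenever $k'<k$;
- an edge from each state $s=(i,k)$ to $(j,s.v[j]+1)$, for every $j\ne i$.

**Lemma 4.** Let $x_i$ be the largest $k$ such that $(i,k)$ is reachable from $\{(1,1),\dots,(n,1)\}$. If some $x_i>m_i$, there is no consistent cut. Otherwise $x$ is the least consistent cut.

*Proof.* Let $y$ be a consistent cut with $y_i\ge k$. Every state that happened before $s=(i,k)$ also happened before $(i,y_i)$, so $y_j>s.v[j]$ for $j\ne i$. Hence every edge is a valid implication, and $y\ge x$. Conversely, suppose that $x_i\le m_i$ for all $i$. Then $x_j>(i,x_i).v[j]$ for all $i\ne j$, so $x$ is consistent. ∎

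From now until Section 7 we write $m$ for $m+1$ when discussing $R$.

### Networks

A *network* is a directed graph on $V=[n]\times[m]$ with nonnegative integer lengths $\ell\le N^{O(1)}$. Vertex $(i,k)$ has *color* $i$ and *height* $k$. Its *owner* $P_i$ knows its outgoing edges. We allow two kinds of network.

- In a *weighted network*, $m=1$.
- In a *chained network*, all lengths are zero, and there is a public partition of $V$ into *blocks* with no edges between blocks. Every vertex has a *chain edge* to every lower vertex of the same color in its block.

Chain edges are implicit. All other edges are called *explicit*. The graph $R$ is a chained network with one block.

Among explicit edges with the same tail and the same head color, the *leading* edge is the shortest one in a weighted network, and the one with the highest head in a chained network. Any of the others can be replaced, without increasing length, by the leading edge and at most one chain edge. We store only leading edges.

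At most $N$ explicit edges then leave or enter each color. So a network can be reversed in one superstep. After inverting heights and retaining leading edges, the reverse is again a network.

Write $d(u,v)$ for distance. A *vector* is a function $b:V\to\{0,\dots,M\}$, where $M\le N^{O(1)}$. Its entries are stored by their owners. Its *closure* is
$$b^*(v)=\min_u\,\bigl(b(u)+d(u,v)\bigr).$$
To *relax* $b$ is to replace each $b(v)$ simultaneously by the minimum of $b(v)$ and the values $b(u)+\ell(u,v)$ over all edges $(u,v)$. A *batch* is a collection of $\tilde O(\sqrt n)$ objects.

### Windows

A *potential* is a vector $\pi$ with $\pi(v)\le\pi(u)+d(u,v)$ for all $u,v$. Closures are potentials, as are pointwise maxima and minima of potentials.

A *window* is a pair $(\alpha,\beta)$ of potentials. For a fixed window, write
$$u\prec v\quad\Longleftrightarrow\quad \alpha(u)+d(u,v)<\beta(v).$$
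The *out-spread* of the window is the largest number of colors in a set $\{v:u\prec v\}$. Its *in-spread* is the largest number of colors in a set $\{u:u\prec v\}$.

A path $Q$ from $u$ to $v$ is *admissible* if $\alpha(u)+\ell(Q)<\beta(v)$. Since $\alpha$ and $\beta$ are potentials, every subpath of an admissible path is admissible. This remains true after adding edges $(u,v)$ of length at least $d(u,v)$. We call such edges *valid*.

**Lemma 5.** Each of the following takes $O(1)$ supersteps w.h.p.

1. Relaxing a batch of vectors.
2. Given a batch of windows of out-spread $\tilde O(\sqrt n)$, listing the admissible explicit edges of each window at the owners of their tails.

*Proof.* Assign the colors independently and uniformly to $\lfloor\sqrt n\rfloor$ groups, and make the assignment public. Each group has $\tilde O(\sqrt n)$ colors w.h.p. Give each ordered pair of groups its own process. Send that process the explicit edges from the first group to the second, and the entries of all vectors on both groups. Each process sends and receives $\tilde O(N)$ words.

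For part 1, these processes return their partial minima to the owners. The owners handle chain edges locally.

For part 2, fix a window and a vertex $u$. The admissible explicit edges leaving $u$ go to $\tilde O(\sqrt n)$ distinct colors. W.h.p. only $\tilde O(1)$ of these colors lie in any one group. A process responsible for a pair of groups has $\tilde O(m\sqrt n)$ tails and $\tilde O(\sqrt n)$ windows, so it reports $\tilde O(N)$ edges. Each owner also receives $\tilde O(N)$ edges. ∎

## 4 *LandmarkClose*: Computing Closures from Landmarks

A *$p$-sample* consists of all vertices whose color is chosen, where colors are chosen independently with probability $p$. Set
$$s=C\sqrt n\ln N,\qquad g=2Cs\ln N,\qquad J=\lceil C\log_2N\rceil .$$
Let $X$ be an $n^{-1/2}$-sample and let $Y_1,\dots,Y_J$ be $1/(2s)$-samples, all independent and public. Their vertices are the *landmarks*. W.h.p. they have $\tilde O(\sqrt n)$ colors in total.

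A network is *prepared* if the owner of each vertex $v$ knows $d(y,v)$ and $d(v,y)$ for every landmark $y$. This needs two words per vertex and landmark color. Indeed, in a chained network the vertices of one color that reach $v$ are exactly those in the block of $v$ from some height upward, and the other direction is symmetric. A prepared network also has a prepared reverse.

This section proves the following.

**Proposition 6.** In a prepared network, the closures of a batch of vectors chosen independently of the landmarks can be computed in $\tilde O(1)$ supersteps w.h.p.

For a potential $\pi$ and a set $Y$, define
$$\mathrm{Up}_Y\pi(v)=\min\Bigl\{M,\ \min_{y\in Y}\bigl(\pi(y)+d(y,v)\bigr)\Bigr\},$$
$$\mathrm{Down}_Y\pi(u)=\max\Bigl\{0,\ \max_{y\in Y}\bigl(\pi(y)-d(u,y)\bigr)\Bigr\}.$$
By the triangle inequality, both are potentials and $\mathrm{Down}_Y\pi\le\pi\le\mathrm{Up}_Y\pi$. They depend only on the values of $\pi$ on $Y$.

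> **function** LandmarkClose($b$), run for all vectors of the batch together
>
> **Step 1.** Compute $\phi=b^*$ on $X$.
>
> **Step 2.** Set $\theta_0=\mathrm{Up}_X\phi$ and $\psi_0=\mathrm{Down}_X\phi$. For $j=1,\dots,J$, set $\theta_j=\mathrm{Down}_{Y_j}\theta_{j-1}$ and $\psi_j=\mathrm{Up}_{Y_j}\psi_{j-1}$.
>
> **Step 3.** For all $1\le j,k\le J$, construct the shortcuts of Lemma 8 for the window $W_{jk}=\bigl(\max(\theta_j,\psi_{k-1}),\ \min(\theta_{j-1},\psi_k)\bigr)$.
>
> **Step 4.** Start from $\min(b,\theta_0,\psi_J)$. Relax it $2J(h+1)$ times using the network and these shortcuts, where $h$ is as in Lemma 8. Return the result.

*Figure 1: The LandmarkClose algorithm.*

The sequence $\theta$ starts above the unknown closure and descends, while $\psi$ starts below it and ascends. We first show that both pass the closure, and that each move has small spread.

**Lemma 7.** W.h.p.,
$$\theta_J\le\phi\le\theta_0,\qquad \psi_0\le\phi\le\psi_J,$$
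and every $W_{jk}$ has in-spread and out-spread at most $g$.

*Proof.* Let $Y$ be a $p$-sample independent of a potential $\pi$, and consider the window $(\pi,\mathrm{Up}_Y\pi)$. Fix $v$ and sort the colors by their least value of $\pi(u)+d(u,v)$. If $u\prec v$, the color of $u$ precedes every sampled color. More than $(C\ln N)/p$ colors do so with probability at most $N^{-C}$. Thus the window has in-spread at most $(C\ln N)/p$ w.h.p. Symmetrically, this bounds the out-spread of $(\mathrm{Down}_Y\pi,\pi)$.

The sample $Y_j$ is independent of $\theta_{j-1}$ and $\psi_{j-1}$. So $(\theta_j,\theta_{j-1})$ has out-spread at most $g$, and $(\psi_{k-1},\psi_k)$ has in-spread at most $g$. The relation $\prec$ of $W_{jk}$ is contained in the relations of both these windows. This proves the spread bounds.

The inequalities $\psi_0\le\phi\le\theta_0$ always hold. To prove $\theta_J\le\phi$, let
$$S(v)=\{u:\phi(u)+d(u,v)<\theta_0(v)\}.$$
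By the first paragraph, every $S(v)$ has at most $s$ colors w.h.p. Condition on a choice of $X$ for which this holds. Each $Y_j$ independently meets $S(v)$ with probability at most $1/2$. Except with probability $N2^{-J}$, no $S(v)$ meets all of $Y_1,\dots,Y_J$.

Suppose that $\theta_J(u)>\phi(u)\ge0$. Unwinding the definition gives vertices $y_j\in Y_j$ such that
$$\phi(u)+d(u,y_J)+d(y_J,y_{J-1})+\dots+d(y_2,y_1)<\theta_0(y_1).$$
For every $j$, the left side is at least $\phi(y_j)+d(y_j,y_1)$. Hence every $y_j$ belongs to $S(y_1)$, a contradiction.

Reversing the network and replacing each potential $\pi$ by $M-\pi$ exchanges $\mathrm{Up}$ and $\mathrm{Down}$. The same argument therefore gives $\phi\le\psi_J$. ∎

Next we shorten the paths inside a window. Let $L=\lfloor\log_2N\rfloor+1$ and $h=8L$.

**Lemma 8.** Consider a batch of windows with both spreads at most $g$. In $\tilde O(1)$ supersteps, w.h.p., we can construct a set $H$ of valid edges for each window with the following property. Whenever $u\prec v$, the edges of $H$ and the chain edges contain a $u$–$v$ path of length $d(u,v)$ with at most $h$ edges. One relaxation along each of the sets $H$ takes $O(1)$ supersteps in total.

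*Proof.* We maintain a set $H$ of valid admissible edges, with at most one edge for each tail and head color. Initially $H$ consists of the admissible explicit edges, found by Lemma 5. Each tail has at most $g$ edges, and each head receives edges from at most $g$ colors.

Let $d_H^t$ denote distance using at most $t$ edges, each either in $H$ or a chain edge. A *pass* does the following for each rate $q\in\{2^{-1},\dots,2^{-L}\}$, with $\lceil C\ln N\rceil$ independent trials per rate.

1. Make each vertex a *pivot* independently with probability $q$. Each pivot chooses a uniformly random process as its *host*.
2. For every vertex $z$ and every $0\le t\le h$, find a pivot $y$ maximizing $\beta(y)-d_H^t(z,y)$. Break ties by vertex name. If the maximum exceeds $\alpha(z)$, put $z$ in the *cluster* of $y$.
3. Send the members of each cluster, with their outgoing edges in $H$, to its host. The host considers the subgraph induced on the cluster, including chain edges. Each finite distance in this subgraph defines a valid edge. It returns the leading such edge for each tail and head color.

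After all trials, the owners discard the inadmissible new edges. They retain the leading edges among the old and new ones.

*Cost.* Item 2 uses $h$ backward Bellman–Ford steps, carrying the pivot's name and host along with its value. A step along $H$, in either direction, needs $O(1)$ messages for each pair (tail color, head), because an owner can combine edges with the same head. Each process is involved in at most $2mg$ such pairs per window. Over all windows and trials this is $\tilde O(N)$ words.

Every member $z$ of the cluster of $y$ satisfies $z\prec y$. A cluster therefore has at most $g$ colors and $mg$ vertices, and its description has $O(mg^2)=\tilde O(N)$ words. Each vertex joins at most $h+1$ clusters per trial. Thus each owner sends $\tilde O(N)$ words, and all clusters together have size $\tilde O(nN)$.

The hosts are independent of the contents of the clusters. A Chernoff bound gives load $\tilde O(N)$ at every host w.h.p. The replies have at most $g$ edges per member and obey the same bounds.

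*Progress.* We claim that w.h.p. every admissible path with at most $h$ edges before the pass has a replacement after the pass. The replacement has the same endpoints, no greater length, and at most $h/2$ edges. It suffices to consider one shortest such path for each of the $N^2$ pairs of endpoints.

Let this path be $z_0,\dots,z_r$. Put $\delta_i=\alpha(z_0)+\ell(z_0,\dots,z_i)$, so that $\delta_i\ge\alpha(z_i)$. Define
$$D_i=\{y:\delta_i+d_H^{\,r-i}(z_i,y)<\beta(y)\}.$$
Then $D_0\supseteq\dots\supseteq D_r\ni z_r$. Split the path into at most $L$ segments according to $a=\lfloor\log_2|D_i|\rfloor$.

Consider a segment $z_i,\dots,z_{i'}$ and a trial of rate $q=2^{-a-1}$. The probability that $D_i$ contains exactly one pivot, and that this pivot is in $D_{i'}$, is
$$|D_{i'}|\,q(1-q)^{|D_i|-1}\ \ge\ \tfrac12(1-q)^{1/q}\ \ge\ \tfrac18 .$$
W.h.p. this happens in some trial. For each $j$ in the segment, that pivot $y$ is then the only one with $\beta(y)-d_H^{\,r-j}(z_j,y)>\delta_j$. So the whole segment joins the cluster of $y$.

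The segment can now be replaced by a returned edge and at most one chain edge, without increasing its length. This replacement is admissible, so the returned edge is either retained or superseded by a leading edge. In both cases two edges suffice. Each edge between segments likewise needs at most two edges after the update. The total is less than $4L=h/2$, which proves the claim.

If $u\prec v$, a simple shortest $u$–$v$ path is admissible. It has fewer than $N$ edges, all in the initial $H$ or among the chain edges. By the claim, a pass replaces an admissible path with at most $2^ih$ edges by one with at most $2^{i-1}h$ edges and no greater length. Hence $L$ passes suffice. ∎

*Proof of Proposition 6.* There are $\tilde O(m\sqrt n)$ landmark vertices and $\tilde O(\sqrt n)$ vectors. For Step 1, each process computes $\min_u(b(u)+d(u,y))$ over its own vertices $u$, for every $b$ and every $y\in X$. These $\tilde O(N)$ values are combined by coordinatewise minimum.

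For each iteration of Step 2, make the required values on the landmarks public. The owners then evaluate $\mathrm{Up}$ and $\mathrm{Down}$ locally. Steps 3 and 4 take $\tilde O(1)$ supersteps by Lemmas 5, 7 and 8.

For correctness, the values in Step 4 start at or above $\phi$. They stay so because all shortcuts are valid. Fix $v$. If $\phi(v)=\min(\theta_0,\psi_J)(v)$, its value is already correct.

Otherwise choose $z_0$ with $b(z_0)+d(z_0,v)=\phi(v)$, and a shortest path $z_0,\dots,z_r=v$. Then $\phi(z_i)=b(z_0)+\ell(z_0,\dots,z_i)$. For every potential $\pi$, the difference $\pi(z_i)-\phi(z_i)$ is therefore nonincreasing in $i$. In particular, $\phi<\min(\theta_0,\psi_J)$ along the whole path.

Define
$$j(i)=\min\{j:\theta_j(z_i)\le\phi(z_i)\},\qquad k(i)=\min\{k:\psi_k(z_i)>\phi(z_i)\}.$$
By Lemma 7, both lie in $\{1,\dots,J\}$. The first is nonincreasing in $i$ and the second is nondecreasing. So the path splits into at most $2J$ pieces on which the pair $(j,k)$ is constant.

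On such a piece, $\alpha\le\phi<\beta$ for the window $W_{jk}=(\alpha,\beta)$. Its endpoints $u,u'$ satisfy
$$\alpha(u)+d(u,u')\le\phi(u')<\beta(u').$$
Lemma 8 replaces the piece by at most $h$ edges of the same total length. Thus $2J(h+1)$ relaxations give $v$ the value $\phi(v)$. ∎

## 5 *CliquePaths*: Exact Shortest Paths in Polylogarithmic Rounds

Proposition 6 needs distances for $\tilde O(\sqrt n)$ landmark colors, and it can answer the same number of queries. We use these queries to prepare a new network with twice the range.

Here $m=B=1$. Replace each length $\ell$ by $n\ell+1$. All lengths are now positive, and an original distance is recovered by dividing by $n$ and rounding down. Call the resulting graph $G$, with distances $d$.

Choose $T=O(\log n)$ so that $M=2^T$ exceeds every finite distance. Let $G_t$ be $G$ together with an edge of length $2^t$ between every ordered pair of vertices. Its distances are $d_t=\min(d,2^t)$. Draw independent landmarks for each $G_t$.

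> **function** Extend($x,t$), with $G_t$ prepared and $\Delta=2^t$
>
> **Step 1.** Compute $d_t(x,\cdot)$ as the closure in $G_t$ of the vector that is $0$ at $x$ and $M$ elsewhere. Set $a(v)=d_t(x,v)$ if this is less than $\Delta$, and $a(v)=M$ otherwise.
>
> **Step 2.** Let $b$ be the relaxation of $a$ in $G$. Reset $b(v)=M$ wherever $a(v)<M$.
>
> **Step 3.** Compute $b^*$ in $G_t$ and return $\min(a,b^*,2\Delta)$.

*Figure 2: The doubling step of CliquePaths.*

*Proof of Theorem 2.* We show that Extend returns $d_{t+1}(x,\cdot)$ for $t<T$. Every $z$ satisfies $b(z)\ge\Delta$ and $b(z)\ge\min(d(x,z),M)$. Hence
$$b^*(v)=\min_z\bigl(b(z)+\min(d(z,v),\Delta)\bigr)\ge\min(d(x,v),2\Delta).$$
The returned value is therefore never too small. It is correct when $d(x,v)<\Delta$ or $d(x,v)\ge2\Delta$. In the remaining case, let $z$ be the first vertex at distance at least $\Delta$ on a shortest path from $x$ to $v$. Then $b(z)=d(x,z)$, so $b^*(v)\le d(x,v)$.

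The network $G_0$ is prepared without communication, since distinct vertices have distance $1$. For $t=0,\dots,T-1$, *CliquePaths* runs Extend from every landmark of $G_{t+1}$, in both the graph and its reverse. This prepares $G_{t+1}$. In the last iteration it also runs Extend from the given sources, and reads the value $M$ as unreachable.

As long as no error has occurred, the vectors closed in $G_t$ depend only on $G$, the sources and the landmarks of $G_{t+1}$. Thus Proposition 6 applies, and each of the $T$ iterations takes $\tilde O(1)$ rounds w.h.p. ∎

## 6 *CliqueDetect*: A Nearly Round-Optimal Algorithm for Predicate Detection

The rejection graph has zero lengths, so we cannot double a distance bound. We instead double intervals in an order that the edges respect. We first search along the edges that respect a given order, and then use these searches to improve the order.

An *arrangement* is a public ordered partition of $V$ into *cells*. An edge is *backward* if it goes from a later cell to an earlier one. We require that:

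- each cell lies in one strongly connected component of $R$;
- no chain edge is backward.

Singleton cells in order of decreasing height form an arrangement.

**Lemma 9.** Fix an arrangement and a public partition of $V$ into *classes*, each a union of cells. Let $F$ contain the non-backward edges of $R$ inside the classes, together with all ordered pairs inside each cell. Give every edge length zero. The closure of a vector in $F$, or in its reverse, can be computed in $\tilde O(1)$ supersteps w.h.p.

*Proof.* Number the cells in order from $0$. Let $F_t$ contain the edges of $F$ whose endpoints have the same value of $\lfloor\text{cell number}/2^t\rfloor$. This is a chained network. Its blocks are the intersections of the classes with these intervals of cells. For $t=\lceil\log_2N\rceil$ we have $F_t=F$. Draw fresh, independent landmarks for every $F_t$.

Reachability in $F_0$ is public, so $F_0$ is prepared. A path in $F_{t+1}$ passes from the first half of an interval to the second at most once, and never returns. Thus a closure in $F_{t+1}$ consists of a closure in $F_t$, a relaxation in $F_{t+1}$, and another closure in $F_t$. The same holds in reverse.

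For each landmark color $i$ of $F_{t+1}$, close the vector with value $k$ at $(i,k)$ and value $M>m$ on the other colors. Its closure at $v$ is the lowest height of a vertex of color $i$ that reaches $v$, or $M$ if there is none. The corresponding reverse closure identifies the highest such vertex reachable from $v$.

These closures form a batch independent of the landmarks of $F_t$, and they prepare $F_{t+1}$. Apply Proposition 6 at each level, and finally to the given vector in $F$. ∎

For the current classes, let $\mathrm{In}_\rho(v)$ be the set of vertices that reach $v$ within its class, using edges of $F$ and at most $\rho$ backward edges. Define $\mathrm{Out}_\rho(v)$ symmetrically. Given distinct ranks for the vertices, let $\lambda(v)$ and $\mu(v)$ be the least ranks in these two sets.

To compute $\lambda$, close the rank vector in $F$. Then, $\rho$ times, relax along the edges of $R$ inside the classes and close in $F$ again. Reversal gives $\mu$. For $\rho=\tilde O(1)$, both vectors can be computed and made public in $\tilde O(1)$ supersteps.

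Set $T=\lceil C\ln N\rceil$ and $W=\lceil4T\ln N\rceil$.

> **function** Reorder(arrangement)
>
> Start with the single unfinished class $V$. For $t=1,\dots,T$:
>
> **Step 1.** Choose a public uniformly random ranking of $V$. Independently choose $\rho$ uniformly from $\{(T-t)W+1,\dots,(T-t+1)W\}$. Compute $\lambda$ and $\mu$.
>
> **Step 2.** Split each unfinished class by the pair $(\lambda,\mu)$. Put its parts in its place, ordered by decreasing $\lambda$ and then by increasing $\mu$.
>
> **Step 3.** Declare the parts with $\lambda=\mu$ finished.
>
> After iteration $T$, return the ordered classes as the new cells.

*Figure 3: The Reorder subroutine. Throughout a call, "backward" refers to the input arrangement.*

Vertices of one cell have the same sets $\mathrm{In}_\rho$ and $\mathrm{Out}_\rho$. The classes therefore remain unions of cells, as Lemma 9 requires.

**Lemma 10.** Assume that all closures are computed correctly. Then Reorder returns an arrangement w.h.p. A non-backward edge stays non-backward, and a backward edge stays backward with probability at most $1/2$.

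*Proof.* Consider an edge $(u,v)$ inside a class. The split puts $u$ after $v$ only if $\lambda(v)>\lambda(u)$ or $\mu(u)>\mu(v)$. For a non-backward edge, $\mathrm{In}_\rho(u)\subseteq\mathrm{In}_\rho(v)$ and $\mathrm{Out}_\rho(v)\subseteq\mathrm{Out}_\rho(u)$. So neither event occurs.

For a backward edge, $\mathrm{In}_{\rho-1}(u)\subseteq\mathrm{In}_\rho(v)$. The event $\lambda(v)>\lambda(u)$ requires the least-ranked vertex of $\mathrm{In}_\rho(u)$ to lie outside $\mathrm{In}_{\rho-1}(u)$. With $a_\rho=|\mathrm{In}_\rho(u)|$, its probability for a given $\rho$ is at most
$$1-a_{\rho-1}/a_\rho\le\ln(a_\rho/a_{\rho-1}).$$
The average over $W$ consecutive radii is at most $(\ln N)/W$. The same bound holds for $\mu$. Summing over the iterations gives at most $2T(\ln N)/W\le1/2$.

All vertices of a finished class reach, and are reached from, the same vertex. Such a class lies in a strongly connected component. It remains to show that every class is finished w.h.p.

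Fix an unfinished vertex $v$, its class and $\rho$. Write $a\triangleright b$ if $a\in\mathrm{In}_\rho(b)$ and $b\notin\mathrm{In}_\rho(a)$. This relation is asymmetric. Partition $\Gamma=\mathrm{In}_\rho(v)\cup\mathrm{Out}_\rho(v)$ into
$$I=\{a:a\triangleright v\},\qquad O=\{a:v\triangleright a\},\qquad K=\mathrm{In}_\rho(v)\cap\mathrm{Out}_\rho(v).$$
The least-ranked vertex $x$ of $\Gamma$ is uniform in $\Gamma$. There are three cases.

- If $x\in K$, then $v$ becomes finished.
- If $x\in I$, then $\lambda(v)=\operatorname{rank}(x)<\mu(v)$. Every $u$ that stays with $v$ satisfies $x\triangleright u$.
- If $x\in O$, every $u$ that stays with $v$ satisfies $u\triangleright x$.

So the expected number of vertices of $\Gamma$ that stay with $v$ in an unfinished class is at most
$$\frac{\frac12|I|^2+\frac12|O|^2+2|I||O|+(|I|+|O|)|K|}{|\Gamma|}\le\frac34|\Gamma|.$$
Since the radii decrease, the next set $\Gamma$ is contained in this set of survivors. An unfinished $v$ is itself a survivor. Hence $v$ remains unfinished after $T$ iterations with probability at most $N(3/4)^T$. A union bound completes the proof. ∎

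> **function** CliqueDetect()
>
> **Step 1.** Construct $R$ locally. Arrange its vertices as singletons by decreasing height.
>
> **Step 2.** Apply Reorder $\lceil C\log_2N\rceil$ times.
>
> **Step 3.** Apply Lemma 9, with a single class, to the vector that is $0$ on the vertices $(i,1)$ and $1$ elsewhere. Make its closure public.
>
> **Step 4.** Let $x_i$ be the greatest height of color $i$ with value $0$. If some $x_i>m_i$, report that no cut exists. Otherwise return $x$.

*Figure 4: The CliqueDetect algorithm.*

*Proof of Theorem 1.* There are at most $nN$ explicit edges. By Lemma 10, w.h.p. none is backward after Step 2. The graph $F$ in Step 3 then contains $R$. Its additional edges lie within strongly connected components, so it has the same reachability as $R$. Lemma 4 proves the output correct.

The algorithm makes $\tilde O(1)$ calls to Lemmas 5 and 9, so w.h.p. all succeed and it uses $\tilde O(1)$ supersteps. These take $\tilde O(1+m/B)$ rounds and $\tilde O(mn)$ words of communication per process. A process needs to store only its input, its messages and $\tilde O(mn)$ further words. In particular, a host can search a cluster from one source at a time. ∎

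After Step 2, the cells are exactly the strongly connected components, in topological order. Nothing in that step depends on $R$ coming from a computation. Taking $m=1$, it computes the ordered components of any directed graph in polylogarithmically many Congested Clique rounds w.h.p.

## 7 A Lower Bound for Predicate Detection

We use the following theorem of Leonardos and Saks [15]. Let $f$ be a read-once AND–OR formula of depth $D$ on $k$ variables. Give Alice $x\in\{0,1\}^k$ and Bob $y\in\{0,1\}^k$. At least one of $f(x\wedge y)$ and $f(x\vee y)$, with the operations applied bitwise, has bounded-error randomized communication complexity $\Omega(k/8^D)$.

*Proof of Theorem 3.* Let $r=\lfloor m/2\rfloor$ and
$$f(z)=\bigwedge_{t=1}^r\ \bigvee_{j=3}^n z_{tj}.$$
The function $f(x\vee y)$ can be computed with $r+1$ bits. Once $n$ exceeds an absolute constant, $f(x\wedge y)$ therefore needs $\Omega(mn)$ bits.

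Construct a computation with $r$ epochs, in which every state of an epoch happens before every state of later epochs. In epoch $t$, process $P_1$ has one state $A_t$ and process $P_2$ has one state $Z_t$. Each other process $P_j$ has two states $s_{tj}\to s'_{tj}$. The only further relations within the epoch are
$$s_{tj}\to A_t\ \text{ if }x_{tj}=1,\qquad Z_t\to s'_{tj}\ \text{ if }y_{tj}=1 .$$
Each epoch has two levels, so this is a partial order. It is realized by one message for each related pair on different processes. Between consecutive retained states, a process performs its sends before its receives, and its local predicate is false in the intermediate states.

A consistent cut must lie in one epoch $t$ and contain $A_t$ and $Z_t$. Process $P_j$ can contribute $s_{tj}$ exactly when $x_{tj}=0$, and $s'_{tj}$ exactly when $y_{tj}=0$. Choices for different $j$ do not conflict. Thus no consistent cut exists if and only if $f(x\wedge y)=1$.

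The clocks of $P_1$ depend only on $x$, and all other clocks depend only on $y$. Alice can therefore simulate $P_1$ while Bob simulates the remaining processes. Each round costs $O(nB\log mn)$ bits, so $\Omega(m/(B\log mn))$ rounds are necessary. ∎

## 8 Conclusions and Future Work

We have determined, up to polylogarithmic factors, the randomized round complexity of conjunctive predicate detection among fully connected processes. With $m$ words per link, polylogarithmically many rounds suffice, and the total communication is nearly the size of the input. The same decomposition gives exact directed shortest paths in polylogarithmically many rounds of the Congested Clique, for nonnegative polynomially bounded integer lengths.

The PRAM question of [7] is not resolved here. Our algorithm uses superlinear local work to evaluate landmark bounds, relax and filter edges, and search clusters. We have also made no attempt to optimize the powers of the logarithm. Finally, we do not know whether the bounds of Theorems 1 and 2 can be achieved deterministically.
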